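# NESTED RECIRCULATION: ORDER-OPTIMAL PARALLEL EVALUATION OF CONTRACTIVE FEEDBACK IN A FIXED NUMBER OF PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers that feed deep states back into their key–value cache are defined one token at a time. Jacobi iteration makes them parallel, but spends a full pass over the sequence on each step of feedback that it resolves. We determine how much of this work is necessary. Suppose that errors propagate through a nonnegative influence matrix with row sums at most $\rho<1$, and that $T=B^m$ tokens are processed in batches of $B$. We introduce nested recirculation, a random order of token updates that needs no knowledge of the model. For every fixed number of passes $P$ and all sufficiently large $B$, its worst-case expected error is optimal among all algorithms that access the model through token evaluations, up to a factor depending only on $P$. We give this error for every $\rho$. For $\rho\le1/2$ it is of order $(\rho/m)^P$, against $\rho^P$ for Jacobi iteration. As $m$ grows, it vanishes exactly when the memory $1/(1-\rho)$ is $o(m^{\lfloor\log_2(P+1)\rfloor})$. One, three, and seven passes can therefore follow on the order of $m$, $m^2$, and $m^3$ steps of feedback.

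## 1 INTRODUCTION AND RELATED WORK

Feedback lets a transformer carry a state along a sequence without using a new layer for each update (Fan et al., 2020; Cai et al., 2026). Recirculation (Mozer et al., 2026) adds such feedback to a pretrained model by rewriting the cache of each token. The resulting recursion loads the weights once per token. Anonymous (2027) replace it with parallel Jacobi rounds, prove geometric convergence under contraction, and obtain large speed-ups.

However, every round repeats the arithmetic of the loop. This is cheap when feedback is weak and costly when the model has a long memory. Cai et al. (2026), for example, pretrain with 16 forward rounds. Moreover, a device needs only a bounded number of tokens per weight load to become compute-bound, so updating all positions at once supplies more parallelism than it can use. Anonymous (2027) leave faster solvers to future work. We ask for the best solver with a given amount of arithmetic and a given batch size.

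Known alternatives update contiguous blocks (Song et al., 2021) or interleaved groups of positions (Huang et al., 2026; Zhang & Ren, 2026), or use parallel Newton steps, whose convergence Gonzalez et al. (2025) relate to stability. To our knowledge, no matching bounds on the work needed at a given batch size were available.

Our techniques have two main precedents. The one-pass case of our schedule is the depth reduction of Erdős et al. (1975) and Valiant (1977), whose limits are shown by depth-robust graphs (Schnitger, 1983; Alwen et al., 2017). In property testing, Ben-Eliezer et al. (2019) prove that finding a monotone subsequence of fixed length $\ell$, in a sequence of length $n$ that is far from having none, takes $\Theta((\log n)^{\lfloor\log_2\ell\rfloor})$ non-adaptive queries. We borrow their ideas of counting distance profiles and sampling recursively across scales. We connect profiles to schedules, handle a different ordering in each pass, and determine the failure probability for sets of every size.

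**Contributions.** (1) We reduce parallel recirculation to a scheduling problem and construct schedules that fail only on sets containing one prescribed profile. (2) Under the influence condition, we bound their error for every $\rho$, and give a second bound with explicit constants for any number of passes. (3) For fixed $P$ and large $B$, we prove a matching lower bound for adaptive randomized algorithms, even if they know the influence matrix and receive derivatives for free.

## 2 PRELIMINARIES

**Recirculation.** Following Anonymous (2027), let $C_t$ be the cache column at position $t\in\{0,\dots,T-1\}$. Running token $t$ through the source pass, the mixer, and the recirculated pass defines a map $G_t(C_{<t})$. Sequential recirculation computes the unique solution of $C^\star_t=G_t(C^\star_{<t})$. An initial cache $C^{(0)}$ is given, for example by a plain forward pass. By Jacobi iteration we mean $C\leftarrow G(C)$. This is their algorithm when one layer is rewritten (see Appendix A for several layers).

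**Influence.** We divide each column into *channels*, such as layers or heads, each with its own norm. Channel $u$ has position $t(u)$.

**Assumption 1 (Contractive influence).** *There are $E_0\ge\max_u\|C^{(0)}_u-C^\star_u\|$, $0<\rho<1$, and a nonnegative matrix $A$ with row sums at most $\rho$, with $A_{uv}=0$ unless $t(v)<t(u)$, such that*
$$\|G_u(C)-C^\star_u\|\le\sum_v A_{uv}\|C_v-C^\star_v\|\quad\text{whenever }\max_v\|C_v-C_v^\star\|\le E_0 .$$

We call $\tau=1/(1-\rho)$ the *memory*. The matrix $A$ may depend on the input and need not be local or sparse. Assumption 1 is stronger than contraction in the maximum norm, because it divides the influence among earlier channels.

Attention provides such a division. Consider a head with exact weights $\pi_j$ and values of norm at most $\bar v$. Change its values by $\delta v_j$ within this bound and its scores by $\delta\psi_j\in[-\zeta,\zeta]$. Differentiation along the segment bounds the output change by $e^{2\zeta}\sum_j\pi_j(\|\delta v_j\|+2\bar v|\delta\psi_j|)$, with no factor of $T$.

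**Cost model.** An algorithm proceeds in *steps*. In each step it submits a batch of queries $(t,C_{<t})$ and receives the values $G_t(C_{<t})$. All other computation is free. It has *$P$ passes at batch size $B$* if it makes at most $PT$ queries in at most $PT/B$ steps. Queries measure arithmetic, and steps measure weight loads. Throughout, $P,m\ge1$ and $B\ge2$ are integers and $T=B^m$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive factors depending only on $P$.

## 3 NESTED RECIRCULATION

### 3.1 Recirculation as a scheduling problem

A *schedule* is a sequence of sets of positions $S_1,\dots,S_D$. Step $r$ simultaneously sets $C_t\leftarrow G_t(C_{<t})$ for all $t\in S_r$. The *work* is $\sum_r|S_r|$. The schedule *sorts* a set $\{t_1<\dots<t_K\}$ if there are steps $r_1<\dots<r_K$ with $t_i\in S_{r_i}$. Every schedule sorts the empty set.

Comparison matrices are a classical tool for such updates (Chazan & Miranker, 1969). We use them in probabilistic form. Start a random walk at channel $u$, move from $v$ to $v'$ with probability $A_{vv'}$, and stop with the remaining probability. Let $X_u$ be the set of visited positions, so that $\Pr[|X_u|>\ell]\le\rho^\ell$ for integers $\ell\ge0$.

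**Lemma 1 (Error of a schedule).** *Under Assumption 1, the cache returned by any fixed schedule satisfies $\|C_u-C^\star_u\|\le E_0\Pr[X_u\text{ is not sorted}]$.*

$P$ Jacobi rounds sort exactly the sets of size at most $P$, which gives the bound $\rho^PE_0$. If all sets of a given size must be sorted at once, little more is possible.

**Proposition 1 (Deterministic schedules).** *A schedule with $D$ steps that sorts every set of at most $K$ positions has work at least $K(T-D)$.*

We therefore use a random schedule, which only has to sort each fixed set with high probability.

### 3.2 Nested recirculation

A *level-$i$ block* is an aligned interval of $B^i$ positions. For $i\ge1$, its *lanes* are the $B$ level-$(i-1)$ blocks inside it. A pass at level $i$ runs the lanes of a block side by side, each from left to right. Algorithm 1 nests such passes according to a word $w$ with letters in $\{1,\dots,m\}$. It is first called on the whole sequence.

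**Algorithm 1** $\mathrm{Nest}(V,w)$

1. If $w$ is empty, return.
2. Let $i$ be the largest letter of $w$, and write $w=w'\,i\,w''$ at its first occurrence.
3. For each level-$i$ block $U\subseteq V$, from left to right:
   - (a) Run $\mathrm{Nest}(U,w')$.
   - (b) For $s=1,\dots,B^{i-1}$, update the $s$-th position of every lane of $U$ in one step.
   - (c) Run $\mathrm{Nest}(U,w'')$.

Each step updates exactly $B$ positions, and each letter updates every position once. A word of length $P$ thus uses $P$ passes.

Let $\operatorname{lev}(t,t')$ be the level of the smallest block containing $t$ and $t'$. A chain $t_0<\dots<t_P$ has the *profile* $(\operatorname{lev}(t_{p-1},t_p))_{p=1}^P$. A set *contains* $w$ if some chain in it has profile $w$.

**Lemma 2 (The only obstruction).** *If $\mathrm{Nest}(V,w)$ does not sort $X\subseteq V$, then $X$ contains $w$.*

It remains to choose a word that a given set is unlikely to contain. Put
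$$k=\lfloor\log_2(P+1)\rfloor,\qquad b=\lfloor m/(k+1)\rfloor,$$
and let $\nu(p)$ be the exponent of $2$ in $p$. The *ruler word* has independent letters, with $w_p$ uniform on $\{\nu(p)b+1,\dots,(\nu(p)+1)b\}$. For $P=7$, its letters come from the low, middle, low, high, low, middle, and low ranges, in that order. If $b=0$, we take all letters equal to $1$.

### 3.3 Convergence guarantees

All results are proved in Appendix B. Let $N_j=\lfloor(P+1)/2^j\rfloor$, and define for $K\ge1$
$$\Phi(K)=\begin{cases}(K/m^j)^{\lceil N_j/2\rceil}\,m^{1-N_j},& m^j\le K\le m^{j+1},\quad 0\le j<k,\\ 1,&K\ge m^k.\end{cases}\tag{1}$$
The pieces agree at their endpoints because $N_{j+1}=\lfloor N_j/2\rfloor$ and $N_k=1$. Hence $\Phi$ is nondecreasing, $\Phi(1)=m^{-P}$, and
$$\Phi(aK)\le a^P\Phi(K)\qquad(a\ge1).\tag{2}$$

**Theorem 1 (Error of nested recirculation).** *With the ruler word of length $P$, Algorithm 1 sorts every set of at most $P$ positions, and fails to sort any given set of $K$ positions with probability $\lesssim\Phi(K)$. Under Assumption 1, every channel satisfies*
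$$\mathbb E\|C_u-C_u^\star\|\lesssim\rho^P\,\Phi(\tau)\,E_0 .$$

Table 1: The factor $\Phi(\tau)$ by which Theorem 1 improves the Jacobi bound, up to constants.

| Passes | $1\le\tau\le m$ | $m\le\tau\le m^2$ | $m^2\le\tau\le m^3$ |
|---|---|---|---|
| 1 | $\tau/m$ | $1$ | $1$ |
| 2 | $\tau^2/m^2$ | $1$ | $1$ |
| 3 | $\tau^2/m^3$ | $\tau/m^2$ | $1$ |
| 7 | $\tau^4/m^7$ | $\tau^2/m^5$ | $\tau/m^3$ |

**Exactness without contraction.** Suppose a collection of channels reads only channels in the same collection and occupies $K$ positions. An example is a variable that is updated $K$ times in a long document. If these positions are sorted, the channels become exact in order and remain exact. This has probability $1-O_P(\Phi(K))$ for arbitrary update functions.

**A growing number of passes.** A different distribution on words gives a bound without hidden constants.

**Theorem 2 (Explicit bound).** *Let $L$ be the number of tuples of positive integers $(n_1,\dots,n_m)$ with $2\le\prod_i n_i\le P+1$. There is a random word of length at most $P$ for which Algorithm 1 fails to sort any given set of $K\ge1$ positions with probability at most $(K-1)/L$. Under Assumption 1,*
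$$\mathbb E\|C_u-C_u^\star\|\le\frac{\rho+\rho^2+\dots+\rho^L}{L}\,E_0 .$$

This is the bound for Jacobi iteration with a number of rounds drawn uniformly from $\{1,\dots,L\}$. For $T=65{,}536$, $B=16$, and $P=7$, we have $L=62$. At $\rho=0.9$ the factor is below $0.15$, while seven Jacobi rounds give $0.48$. For fixed $m$, the classical estimate for divisor sums gives $L\sim P(\ln P)^{m-1}/(m-1)!$ as $P\to\infty$. Thus $O_m(\tau/(\ln\tau)^{m-1})$ passes halve the error bound as $\tau\to\infty$. This is $o(\tau)$ already at batch size $\sqrt T$.

## 4 OPTIMALITY

A general algorithm could choose batches from observed residuals, spend more work on some tokens, extrapolate, or take Newton steps. In the worst case, these options improve Theorem 1 by at most a constant factor.

**Theorem 3 (Lower bound for all algorithms).** *For every $P$ there is $B_0$ such that the following holds for all $B\ge B_0$, $m\ge1$, and $0<\rho<1$. For every randomized algorithm with $P$ passes at batch size $B$, there are a map $G$ satisfying Assumption 1 with $E_0=1$ and a channel $u$ for which the output satisfies*
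$$\mathbb E\|C_u-C_u^\star\|\gtrsim\rho^P\,\Phi(\tau).$$
*The columns have dimension $(\log T)^{O_P(1)}$, and each channel is a globally $\rho$-Lipschitz function of at most one earlier channel in the Euclidean norm. The bound also holds if the algorithm knows $A$ and each query returns the derivatives of $G_t$ where they exist.*

**Corollary 1 (The trade-off).** *For fixed $P$ and $B\ge B_0$, the minimax value of $\max_u\mathbb E\|C_u-C_u^\star\|/E_0$ under Assumption 1 is $\asymp\rho^P\Phi(\tau)$. It is $\asymp(\rho/m)^P$ for $\rho\le1/2$. As $m\to\infty$, it tends to zero if and only if $\tau=o(m^k)$.*

The proof first shows that every schedule with few steps has many chains of $P+1$ positions that it cannot sort. It then constructs a small random set that contains such a chain with probability $\gtrsim\Phi(\tau)$, whatever the schedule. Finally, it places a hidden recurrence on each of many independent copies of this set.

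## 5 CONCLUSION

For contractive influence and large batches, we determine the accuracy attainable in any fixed number of passes, up to constants. Changing the order of ordinary token updates suffices to attain it. Jacobi iteration follows one more step of feedback with each pass. Nested recirculation gains a factor of order $\log T/\log B$ each time $P+1$ doubles.

## A LIMITATIONS AND FUTURE WORK

**Limitations.** We report no experiments and do not verify Assumption 1 for pretrained models. At current context lengths $m$ is small, so Theorem 2 is the more relevant bound in practice. The constant and $B_0$ in Theorem 3 depend doubly exponentially on $P$. That theorem concerns black-box access to general causal maps. Our cost model omits the initial forward pass and the traffic of keys and values.

With several rewritten layers, a round of Anonymous (2027) also reads fresh keys from lower layers. Our $\rho$ refers to $G$ and counts each such read as a step, so it can exceed the contraction factor of their round.

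**Future work.** We do not know whether Theorem 2 is near-optimal for fixed $m$ and growing $P$. Training gradients through a nested schedule also remain to be analyzed.

## B STATEMENTS AND PROOFS

Appendix B.1 proves the statements about schedules, and Appendix B.2 proves the upper bounds. Appendices B.3–B.5 prove Theorem 3.

### B.1 Schedules

*Proof of Lemma 1.* We induct on the number of steps $r$. For $r=0$, the probability is one. The induction hypothesis keeps all errors at most $E_0$, so Assumption 1 applies at step $r$.

The position $t(u)$ is the largest element of $X_u$. If $t(u)\notin S_r$, neither side of the claim changes. Otherwise, $X_u$ is sorted by $r$ steps exactly when the rest of the walk is sorted by $r-1$ steps. Hence
$$\Pr[X_u\text{ unsorted after }r]=\sum_vA_{uv}\Pr[X_v\text{ unsorted after }r-1],$$
and Assumption 1 completes the induction. □

*Proof of Proposition 1.* Let $d(t,r)\in\{0,1,\dots,\infty\}$ be the largest $\ell$ such that the first $r$ steps sort every set of size at most $\ell$ with maximum $t$. This value starts at zero and changes only if $t\in S_r$. In that case $d(t,r)=1+\min_{t'<t}d(t',r-1)$, with $\min\varnothing=\infty$. All final values are at least $K$.

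Fix $1\le\ell<K$ and consider the positions whose value is never $\ell$. If $t'<t$ are two of them, then $t'$ exceeds $\ell$ at a strictly earlier step than $t$. There are thus at most $D$ such positions, and at least $T-D$ updates produce the value $\ell$. Another $T$ updates produce values at least $K$. Summing gives the claim. □

*Proof of Lemma 2.* We induct on the length of $w$. If $w$ is empty, an unsorted set is nonempty, and any one of its elements has the empty profile.

Otherwise, the level-$i$ blocks are processed from left to right, so for some $U$ the set $X'=X\cap U$ is not sorted by steps (a)–(c). Let $a\in X'$ be the smallest element such that (a) does not sort $X'\cap[0,a]$. By induction, this prefix contains $w'$. Step (a) sorts the elements before $a$, and step (b) sorts the remaining elements in the lane of $a$. The elements in later lanes are therefore not sorted by (c), and they contain $w''$. The first chain ends in an earlier lane of $U$ than the one where the second begins. Their concatenation has profile $w'\,i\,w''$. □

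### B.2 Counting profiles

*Proof of Theorem 1.* A set of at most $P$ positions contains no word of length $P$, so Lemma 2 gives the first claim. If $b=0$, then $m\le k$ and $\Phi\ge k^{-P}$, so the probability bound is trivial. Assume $b\ge1$, so that $b\asymp m$, and fix $X$ with $|X|=K$.

**Short ruler words.** A *fork* of a family of blocks of equal level is a higher-level block with at least two lanes that contain members of the family. A rooted tree has fewer branching nodes than leaves, so the number of forks is at most the size of the family.

Let $y$ be distributed as the first $2^j-1$ letters of the ruler word. These letters are at most $jb$, so a chain with profile $y$ lies in one level-$jb$ block. Let $M(y)$ be the family of level-$jb$ blocks in which $X$ contains $y$. We claim that
$$\mathbb E|M(y)|\le K(2/b)^j.\tag{3}$$
For $j=0$, $M(y)$ consists of the positions in $X$. For the step from $j$ to $j+1$, write $y=y'\,z\,y''$. The three parts are independent, $y'$ and $y''$ have the distribution for $j$, and $z$ is uniform on $b$ levels. Every member of $M(y)$ contains a level-$z$ fork of $M(y')\cup M(y'')$. Averaging over $z$ gives $\mathbb E|M(y)|\le(\mathbb E|M(y')|+\mathbb E|M(y'')|)/b$, which proves (3).

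**The whole word.** Fix $j<k$ and put $N=N_j\ge2$. The first $N2^j-1$ letters of $w$ have the form
$$y_1\,z_1\,y_2\,z_2\cdots z_{N-1}\,y_N,$$
where each $y_g$ is as in (3) and all parts are independent. For odd $g$ we have $jb<z_g\le(j+1)b$. For even $g$ we have $z_g>(j+1)b$.

Condition on the words $y_g$, and suppose a chain in $X$ has this profile. For each odd $g<N$, its parts with profiles $y_g$ and $y_{g+1}$ lie in a level-$z_g$ fork $F_g$ of $M(y_g)\cup M(y_{g+1})$. If $N$ is odd, its last part lies in a block $F_N\in M(y_N)$.

These $\lceil N/2\rceil$ blocks determine all the letters $z_g$. For odd $g$, $z_g$ is the level of $F_g$. For even $g$, it is the level of the smallest block containing $F_{g-1}$ and $F_{g+1}$. There are at most $|M(y_g)|+|M(y_{g+1})|$ choices for each fork, and $|M(y_N)|$ choices for $F_N$. These bounds are independent, and each admissible tuple $(z_g)$ has probability $b^{1-N}$. By (3),
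$$\Pr[X\text{ contains }w]\le\big(2K(2/b)^j\big)^{\lceil N/2\rceil}\,b^{1-N}.$$
Choosing $j$ as in (1) and applying Lemma 2 bounds the failure probability by $O_P(\Phi(K))$. For $K\ge m^k$ the bound is trivial.

**The error.** Let $\Gamma\ge1$ be geometric with $\Pr[\Gamma>\ell]=\rho^\ell$. It stochastically dominates $|X_u|$, and the walk is independent of the word. Lemma 1, the memoryless property, and (2) give
$$\frac{\mathbb E\|C_u-C^\star_u\|}{E_0}\lesssim\mathbb E\big[\mathbf 1_{\Gamma>P}\,\Phi(\Gamma)\big]=\rho^P\,\mathbb E\,\Phi(P+\Gamma)\le\rho^P\Phi(\tau)\,\mathbb E\Big(1+\frac{P+\Gamma}{\tau}\Big)^P.$$
The last expectation is $\lesssim1$ because $\tau\ge1$ and $\rho^\ell\le e^{-\ell/\tau}$. □

The next count is the one behind lexicographic standard monomials (Felszeghy et al., 2006). The same divisor sum appears in lower bounds for universal trees (Czerwiński et al., 2019).

*Proof of Theorem 2.* For a tuple $n$, let $w^{(0)}$ be empty, and let $w^{(i)}$ consist of $n_i$ copies of $w^{(i-1)}$ separated by the letter $i$. The length of $w^{(m)}$ is $\prod_in_i-1$.

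For $X$ inside a level-$i$ block, let $\mathcal F_i(X)$ be the set of tuples $(n_1,\dots,n_i)$ for which $X$ contains $w^{(i)}$. We claim that $|\mathcal F_i(X)|\le|X|$. This is clear for $i=0$. If $X$ contains $w^{(i)}$, then at least $n_i$ lanes contain $w^{(i-1)}$. Summing over $(n_1,\dots,n_{i-1})$ gives
$$|\mathcal F_i(X)|\le\sum_{\text{lanes }U}|\mathcal F_{i-1}(X\cap U)|\le|X|.$$
For nonempty $X$, the all-ones tuple belongs to $\mathcal F_m(X)$. At most $K-1$ of the $L$ tuples in the theorem can therefore fail. Choose one of the $L$ uniformly. Lemma 1 bounds the expected error by
$$E_0\,\mathbb E\min\{1,(|X_u|-1)/L\}\le\frac{E_0}{L}\sum_{\ell=1}^L\rho^\ell.\qquad\square$$

### B.3 Every parallel schedule has many unsorted chains

Given a function $\theta$ on positions, call a pair $t<t'$ *inverted* if $\theta(t)\ge\theta(t')$. The following lemma uses the search-tree argument of Ergün et al. (2000) with a random tree.

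**Lemma B.1 (Inversions across scales).** *Let $Q$ be a set of at least $\alpha T$ positions on which $\theta$ takes at most $V\le\alpha T/2$ values. Then*
$$\sum_{t<t'\text{ in }Q,\ \text{inverted}}\frac1{t'-t}\ \ge\ \frac{\alpha^2T}{32}\ln\frac{\alpha T}{2V}.$$

*Proof.* Call $t\in Q$ *good* if $Q$ has density at least $\alpha/4$ in every interval of positions containing $t$. The other elements are covered by intervals of lower density. A minimal subcover covers each position at most twice, so there are at most $\alpha T/2$ such elements. The number $n$ of good elements is thus at least $\alpha T/2$.

Let $d(t,t')$ be the difference of ranks in $Q$. For good $t$ and $t'\ne t$,
$$d(t,t')\ge\tfrac12\big(d(t,t')+1\big)\ge\tfrac\alpha8|t-t'|.$$

Give the elements of $Q$ independent uniform priorities. Call $t'\ne t$ an *ancestor* of $t$ if it has the smallest priority among the elements from $t$ to $t'$, inclusive. Say that $t$ *survives* if it forms no inverted pair with an ancestor. For survivors $t<t'$, the element of smallest priority in $Q\cap[t,t']$ is equal to or an ancestor of each, so $\theta(t)<\theta(t')$. There are at most $V$ survivors.

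On each side of $t$, the ancestors are the records of an i.i.d. sequence starting at $t$. Record events are independent, and the event for $t'$ has probability $1/(d(t,t')+1)$. Given the priority of $t$, survival on the left and survival on the right are independent. Both conditional probabilities are nonincreasing in that priority, so the two events are positively correlated. Write $I(t)$ for the sum of $1/|t-t'|$ over the $t'\in Q$ that form an inverted pair with $t$. For good $t$, taking the product over the same $t'$,
$$\Pr[t\text{ survives}]\ge\prod_{t'}\frac{d(t,t')}{d(t,t')+1}\ge e^{-8I(t)/\alpha}.$$
These probabilities sum to at most $V$. Jensen's inequality gives $\sum_{t\text{ good}}I(t)\ge(\alpha/8)\,n\ln(n/V)$. Each pair is counted at most twice, and $n\ge\alpha T/2$. □

**Lemma B.2 (A spread family of unsorted chains).** *Let $B\ge B_0(P)$. For every schedule with work at most $PT$ and at most $PT/B$ steps, there are nonnegative kernels $\kappa_1,\dots,\kappa_P$, supported on pairs $t<t'$, with the following properties.*

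1. *All row and column sums are at most one, and $\kappa_p(t,t')\le1/((t'-t)\ln B)$.*
2. *The weight $W(t_0,\dots,t_P)=\prod_p\kappa_p(t_{p-1},t_p)$ has total mass $|W|\gtrsim T$.*
3. *No chain of positive weight is sorted.*

*Proof.* Put $D=PT/B$. Let $\theta_p(t)$ be the step of the $p$-th update of $t$, or $D+1$ if there is none. It takes at most $2D$ values. Define
$$\alpha_0=\frac1{P+1},\qquad\alpha_p=\frac{\alpha_{p-1}^2}{512},\qquad B_0=\Big(\frac{8P}{\alpha_{P-1}}\Big)^2.$$
The set $Q_0$ of positions updated at most $P$ times has size at least $\alpha_0T$.

Suppose that $|Q_{p-1}|\ge\alpha T$, where $\alpha=\alpha_{p-1}$. Among the kernels that satisfy item 1 and are supported on $\theta_p$-inverted pairs in $Q_{p-1}$, let $\kappa_p$ have the largest total mass. We claim that this mass is at least $\alpha^2T/256$. We may assume that it is below $\alpha T/4$. Then at least $\alpha T/2$ elements of $Q_{p-1}$ have both row and column sum below one. By maximality, $\kappa_p$ equals $1/((t'-t)\ln B)$ on every inverted pair among them. By Lemma B.1, its mass is at least
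$$\frac{\alpha^2T}{128}\cdot\frac{\ln(\alpha B/(8P))}{\ln B}\ge\frac{\alpha^2T}{256}=2\alpha_pT.$$
Let $Q_p\subseteq Q_{p-1}$ consist of the positions with column sum at least $\alpha_p$. Column sums are at most one, so $|Q_p|\ge\alpha_pT$, and the construction continues.

By induction, the chains $(t_0,\dots,t_p)$ ending at any given element of $Q_p$ have total weight at least $\alpha_1\cdots\alpha_p$. This proves item 2.

Finally, suppose that a chain of positive weight is sorted at steps $r_0<\dots<r_P$. We have $r_0\ge\theta_1(t_0)$. If $r_{p-1}\ge\theta_p(t_{p-1})$, then $r_p>\theta_p(t_{p-1})\ge\theta_p(t_p)$, so step $r_p$ is at least the $(p+1)$-st update of $t_p$. For $p=P$, this contradicts $t_P\in Q_0$. □

### B.4 A small random set that defeats every schedule

**Lemma B.3.** *Let $B\ge B_0(P)$, and let $K=xm^j$ with integers $0\le j<k$ and $1\le x\le m$. There is a nonempty random set $X$ with $|X|\le(P+1)K$ and $\Pr[t\in X]\le(P+1)K/T$ for every $t$, such that each schedule as in Lemma B.2 fails to sort $X$ with probability $\gtrsim\Phi(K)$.*

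*Proof.* **Shapes.** Split a chain $t_0<\dots<t_P$ at its largest gap, breaking ties to the left, and continue in both parts. This gives a binary tree $\sigma$ of intervals of $\{0,\dots,P\}$, which we call the *shape* of the chain. There are at most $4^P$ shapes.

Each shape defines a rooted tree $\mathcal T_\sigma$ on the vertices $0,\dots,P$. A singleton interval represents itself. Suppose an interval splits into $I'$ and $I''$ with $|I'|\ge|I''|$, breaking ties by a fixed rule. It inherits the representative of $I'$, and we add an edge from that vertex to the representative of $I''$. The *rank* of this edge is $\lfloor\log_2|I''|\rfloor$. The root is the representative of the whole interval.

Edges below this edge arise from splits inside $I''$, so ranks strictly decrease along every path from the root. Let $a_i$ be the number of edges of rank at least $i$. Then
$$a_i\le N_i-1\qquad(0\le i\le k).\tag{4}$$
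Indeed, an interval of size $\ell$ produces at most $\max\{\lfloor\ell/2^i\rfloor-1,0\}$ such edges, by induction. If its smaller part has size below $2^i$, only the larger part contributes. Otherwise we add the bounds for the two parts and one further edge.

Give edge $e$ the multiplicity $n_e=m$, $x$, or $1$ according as its rank is below, equal to, or above $j$. The product of multiplicities along any path from the root is at most $K$. By (4),
$$\prod_e\frac{n_e}m=\Big(\frac xm\Big)^{a_j}x^{-a_{j+1}}\ge\Big(\frac xm\Big)^{N_j-1}x^{1-N_{j+1}}=\Phi(K).\tag{5}$$

**The random set.** Choose $\sigma$ uniformly, and place one particle of the root type at a uniform position. For each edge $e$ from $a$ to $a'$, every particle of type $a$ has $n_e$ children of type $a'$. Each child is displaced from its parent independently by $\pm d$ modulo $T$. The sign is uniform, and $d\in\{1,\dots,T-1\}$ has probability proportional to $1/d$.

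Let $X$ be the set of occupied positions. There are at most $(P+1)K$ particles and each is uniformly distributed, which gives the first two claims. Since $\sum_{d<T}1/d\le2m\ln B$, a child of a particle at $t$ lands at $t'\ne t$ with probability at least
$$\frac1{4m\,|t-t'|\ln B}.\tag{6}$$

Fix a schedule and a shape $\sigma$. Let $W_\sigma$ be the restriction of $W$ to chains of shape $\sigma$, and assume $|W_\sigma|>0$. A *copy* of $\mathcal T_\sigma$ selects one of the $n_e$ children along each edge, and hence one particle of each type. The positions $\mathbf t=(t_0,\dots,t_P)$ of every copy have the same law $q$. For a subtree $R$ containing the root, let $q_R$ and $W_R$ be the marginals of $q$ and $W_\sigma$ on its vertices.

**Comparing the marginals.** If $R$ has $g$ edges, we claim that
$$W_R\le T\,(4P^3m)^g\,q_R.\tag{7}$$
An increasing path from $t$ to $t'$ with at most $P$ hops has a hop of length at least $(t'-t)/P$. Bound the kernel of that hop pointwise, sum the earlier kernels by rows, and sum the later kernels by columns. There are at most $P$ choices of the hop, so
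$$(\kappa_{a+1}\cdots\kappa_{a'})(t,t')\le\frac{P^2}{(t'-t)\ln B}.$$
Let $v_0<\dots<v_g$ be the vertices of $R$, and put $\Delta_i=t_{v_i}-t_{v_{i-1}}$. Summing out the other coordinates gives
$$W_R\le\prod_{i=1}^g\frac{P^2}{\Delta_i\ln B}.\tag{8}$$

We need only consider positions that extend to a chain of shape $\sigma$. An edge $e$ of $R$ arises from splitting an interval $I$, and has one endpoint in each part. There is therefore a consecutive pair $v_{i-1},v_i\in I$ separated by this split. The split is at the largest gap of $I$, so the distance between the positions joined by $e$ is at most $P\Delta_i$. The interval $I$ is the lowest common ancestor of $v_{i-1}$ and $v_i$ in $\sigma$. Different edges thus give different $i$, and $e\mapsto i$ is a bijection. By (6),
$$q_R\ge\frac1T\prod_{i=1}^g\frac1{4mP\Delta_i\ln B}.$$
Together with (8), this proves (7).

**The second moment.** Let $Z$ be the average of $W_\sigma(\mathbf t)/q(\mathbf t)$ over all copies, so that $\mathbb EZ=|W_\sigma|$. Two copies share the particles of a subtree $R$ containing the root, and they are independent given the positions of those particles. By (7), the expected product of their terms is
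$$\sum_{\mathbf t_R}\frac{W_R(\mathbf t_R)^2}{q_R(\mathbf t_R)}\le|W_\sigma|\,T\,(4P^3m)^g.$$
At most a fraction $\prod_{e\in R}1/n_e$ of the ordered pairs of copies share exactly $R$. Since $n_e\le m$, (5) gives
$$\mathbb EZ^2\le|W_\sigma|\,T\prod_e\Big(1+\frac{4P^3m}{n_e}\Big)\le\frac{|W_\sigma|\,T\,(5P^3)^P}{\Phi(K)}.$$
Hence $\Pr[Z>0\mid\sigma]\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim\Phi(K)|W_\sigma|/T$. If $Z>0$, then $X$ contains an unsorted chain and is itself unsorted. Averaging over $\sigma$ and using $\sum_\sigma|W_\sigma|\gtrsim T$ proves the lemma. □

### B.5 From schedules to arbitrary algorithms

We hide each recurrence behind random directions, as in lower bounds for parallel optimization (Nemirovski, 1994; Woodworth et al., 2018).

*Proof of Theorem 3.* If $\rho\le1/2$, take $K=1$. Otherwise take $K=xm^j$ as in Lemma B.3 with $K\le\min\{\tau,m^k\}\le2K$. In both cases (2) gives $\Phi(K)\gtrsim\Phi(\tau)$. Put $K'=(P+1)K$, and let $\delta\asymp\Phi(K)$ be the lower bound on the failure probability from Lemma B.3.

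**One family for all schedules.** Draw $M=\lceil cT\ln T/\delta\rceil$ independent copies of $X$, called *threads*, where $c$ is large in terms of $P$. With $D=PT/B$, there are at most $(TD+1)^{PT}=e^{O_P(T\ln T)}$ admissible schedules. For each one, Chernoff's inequality bounds the probability of fewer than $\delta M/2$ unsorted threads by $e^{-\delta M/8}$. It also bounds the probability that a given position lies in more than $2MK'/T$ threads by $e^{-MK'/(3T)}$.

By a union bound, we can fix a family in which every admissible schedule leaves at least a fraction $\delta/2$ of the threads unsorted, and every position lies in at most $2MK'/T$ threads.

**The model.** For each thread $\{t_1<\dots<t_\ell\}$, create a channel $u_i$ in $\mathbb R^h$ at each position $t_i$. Give it an independent uniform *secret* $s_i\in\{\pm h^{-1/2}\}^h$. Put $\eta=1/K'$ and $\lambda_i=(\rho(1-\eta))^{i-1}$, and let $\Pi_i$ be the projection onto the ball of radius $\lambda_i$. Define
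$$G_{u_1}(C)=s_1,\qquad G_{u_{i+1}}(C)=\rho\,\big(\langle s_i,\Pi_iC_{u_i}\rangle-\eta\lambda_i\big)_+\,s_{i+1}.$$
Pad the columns to equal size with zero channels. Each map is $\rho$-Lipschitz in its one input, and $C^\star_{u_i}=\lambda_is_i$. Assumption 1 holds with $C^{(0)}=0$ and $E_0=1$, and $A$ does not depend on the secrets.

The last amplitude satisfies
$$\lambda_\ell\ge\rho^{K'-1}/e\gtrsim\rho^P.\tag{9}$$
For $\rho\le1/2$, this uses $K'=P+1$. For $\rho>1/2$, it uses $K'\le(P+1)\tau$ and $\rho^\tau\ge1/4$.

**An ideal oracle.** Say that $s_1$ is *released* when $t_1$ is first queried. Say that $s_{i+1}$ is released at the first query to $t_{i+1}$ in a step later than the release of $s_i$. The ideal oracle answers zero in channel $u_{i+1}$, with zero derivatives, unless $s_i$ was released in an earlier step. All its other answers are correct.

Its answers depend only on released secrets, and the queries determine which secrets are released. Given the algorithm's randomness and the transcript, the unreleased secrets are therefore independent and uniform.

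The real and ideal runs coincide unless some query of the ideal run satisfies $\langle s_i,\Pi_iC_{u_i}\rangle\ge\eta\lambda_i$ at position $t_{i+1}$ for a secret $s_i$ not released in an earlier step. Below this threshold the real channel is locally zero, so the derivatives agree as well. By Hoeffding's inequality, the runs differ with probability at most $PTM\,e^{-h\eta^2/2}$. This is at most $\delta/8$ for
$$h=\big\lceil2K'^2\ln(8PTM/\delta)\big\rceil.$$
Since $K\le m^k$, $\delta\gtrsim m^{-P}$, and $m\le\log_2T$, the column dimension is $(\log T)^{O_P(1)}$.

**The error.** The sets of positions queried in the ideal run form an admissible schedule, however they were chosen. The last secret of a thread is released only if this schedule sorts the thread. For a uniformly chosen thread, it is therefore unreleased with probability at least $\delta/2$.

For any output $y$, at least one of $\|y-\lambda_\ell s_\ell\|$ and $\|y+\lambda_\ell s_\ell\|$ is at least $\lambda_\ell$. By symmetry, the error in the last channel of the chosen thread is at least $\lambda_\ell$ with probability at least $\delta/4$ in the ideal run. In the real run, this probability is at least $\delta/8$. By (9), the expected error is $\gtrsim\rho^P\delta\gtrsim\rho^P\Phi(\tau)$. Some fixed thread and fixed choice of secrets attain this bound. □

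Corollary 1 follows from Theorems 1 and 3, together with (1) and (2).
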